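# Exact Thresholds for Linear Regression with Shuffled Labels without Log-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study permutation recovery in the model $Y=\Pi^\natural XB^\natural+W$ when the entries of $X$ are i.i.d. but not Gaussian. The difficulty then depends on the singular vectors of $B^\natural$, and earlier guarantees control this dependence only up to constants and logarithms. For Rademacher entries we find the hardest signals. If $\lambda_j$ are the eigenvalues of $B^{\natural\top}B^\natural/\sigma^2$, the minimax threshold is
$$\sum_j\min\Big\{\tfrac12\log(1+\lambda_j),\ \log\frac{2}{1+e^{-\lambda_j}}\Big\}=2\log n,$$
under explicit conditions on the dimensions. The lower bound comes from a signal that puts each direction with $\lambda_j\ge s_0\approx2.31$ on one covariate and spreads each weaker direction over many covariates. A new sharp inequality for quadratic forms in random signs shows that no signal is harder, and the one-step estimator of Zhang and Li attains the threshold. In terms of the stable rank, the worst case is (i) impossible at every snr below about $2.89\log n$; (ii) strictly harder than for a Gaussian design up to about $3.34\log n$; and (iii) the same as for a Gaussian design beyond that. For stable rank $o(\log n)$ we also find the sharp snr exponent for general designs. It is governed by correlation dimension, and log-concavity is not needed.

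## 1 Introduction

Regression with unknown correspondence is best understood for Gaussian covariates. Several of its standard applications have discrete covariates.

- **Record linkage.** The fields to be merged are often yes/no answers.
- **De-anonymization.** Public profiles often record the presence or absence of attributes.
- **Communication without headers.** Transmitted symbols are often $\pm1$.

We consider the model
$$Y=\Pi^\natural XB^\natural+W,\tag{1}$$
with an unknown permutation matrix $\Pi^\natural$, an observed design $X\in\mathbb R^{n\times p}$, an unknown signal $B^\natural\in\mathbb R^{p\times m}$, and noise $W$. For Gaussian $X$, rotation invariance leaves only the singular values of $B^\natural$ relevant. For other designs we must also ask which orientation of the signal is hardest.

### 1.1 Related work

For one response and a Gaussian design, Pananjady et al. (2018) showed that exact recovery needs a polynomially large snr, and Lufkin et al. (2024) located the threshold at $n^4$. Gong et al. (2026) study detection and estimation of the signal in the same model.

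For several responses, Zhang et al. (2022) rule out recovery when $\log\det(I+B^{\natural\top}B^\natural/\sigma^2)$ is below roughly $\log n$. Sharp thresholds for Gaussian data with a known signal are due to Dai et al. (2019) and Kunisky and Niles-Weed (2022). Cullina et al. (2018) treat discrete databases with a known joint law. Zhang and Li (2023b) predict thresholds by message passing and Gaussian approximation.

Our starting point is Zhang and Li (2023a), who analyze a one-step estimator for sub-gaussian designs. They need a constant snr when the stable rank is $\gg\log^4n$ (the easy regime), and a polylogarithmic snr when it is $\gg\log n$ (the medium regime). For smaller stable rank (the hard regime) they assume log-concavity. They interpret their Rademacher experiments as evidence that this assumption cannot be removed.

### 1.2 Contributions

Write $\mathrm{snr}=\|B^\natural\|_F^2/(m\sigma^2)$.

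- For the Rademacher design and every spectrum, we identify the asymptotically hardest signal (Theorem 2). This gives the minimax threshold with its constant (Theorem 3 and Corollary 4). Table 1 compares it with the earlier guarantee.
- For sub-gaussian designs of correlation dimension $D>0$, we show that the hard-regime threshold at stable rank $r$ is $n^{(4+o(1))/(Dr)}$ (Theorem 5). This includes singular laws such as the Cantor distribution.

**Table 1.** Rademacher design, signals with $m=r$ equal singular values, $r\ll p$, and $n\gg p(1+1/\mathrm{snr})\log n$. Here $a_0=2/\log2\approx2.89$ and $a_1=4/\log(1+s_0)\approx3.34$.

| Stable rank $r$ | Sufficient snr in Zhang and Li (2023a) | Minimax snr threshold (this paper) |
|---|---|---|
| $a\log n$, $a<a_0$ | no guarantee | no snr suffices |
| $a\log n$, $a_0<a<a_1$ | no guarantee | $-\log(2e^{-2/a}-1)$ |
| $a\log n$, $a\ge a_1$ | no guarantee | $e^{4/a}-1$ |
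| $\log n\ll r\ll\log^4n$ | $(\log n)^{c}$ | $4\log n/r$ |
| $r\gg\log^4n$ | constant | $4\log n/r$ |

### 1.3 Notations

Limits are taken as $n\to\infty$, and $p,m,\sigma,B^\natural$ may depend on $n$. We write $a\ll b$ for $a/b\to0$, and $a\lesssim b$ for $a\le Cb$. Constants may depend on the design law and on parameters declared fixed. The stable rank is $\mathrm{srank}(B)=\|B\|_F^2/\|B\|_{\rm op}^2$. The *spectrum* of $B$ is the list of nonzero eigenvalues of $B^\top B$. The letter $g$ denotes a standard normal variable.

### 1.4 Road map

Section 2 reduces recovery for a given signal to one functional of that signal. Section 3 minimizes the functional for the Rademacher design, and Section 4 treats general designs. Section 5 concludes. The proofs are in the appendices.

## 2 Problem Setting

In (1), the entries of $X$ are i.i.d. from a fixed sub-gaussian law $\mu$ with mean zero and variance one. The entries of $W$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and $X,W,\Pi^\natural$ are independent. The permutation moves $h\le c_0n$ rows, where $c_0\in(0,1)$ is fixed. We put
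$$r=\mathrm{srank}(B^\natural),\qquad s=\|B^\natural\|_{\rm op}^2/\sigma^2=m\cdot\mathrm{snr}/r.$$

### 2.1 The estimator

The one-step estimator of Zhang and Li (2023a) is the linear assignment
$$\widehat\Pi=\arg\max_\Pi\ \langle\Pi,\,YY^\top XX^\top\rangle.$$
We say that it *succeeds at* $B^\natural$ if $\mathbb P(\widehat\Pi=\Pi^\natural)\to1$, uniformly over $\Pi^\natural$ with $h\le c_0n$.

### 2.2 Minimax lower bounds

Let $\Pi^\natural$ be uniform among the permutations of the first $\lfloor c_0n\rfloor$ rows. We say that *recovery is impossible at* $B^\natural$ if every estimator, even one given $B^\natural$ and $\sigma$, is then correct with probability $o(1)$.

For independent rows $x,x'$ of the design, define
$$I_\mu(B)=-\log\mathbb E\exp\big(-\tfrac14\|B^\top(x-x')\|^2\big).$$
This is the cycle mutual information of Cullina et al. (2018) for our channel. For the Gaussian design it equals $\frac12\log\det(I+B^\top B)$.

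**Theorem 1.** *Fix $\varepsilon>0$.*

*(a) If $I_\mu(B^\natural/\sigma)\le(2-\varepsilon)\log n$, recovery is impossible at $B^\natural$.*

*(b) The one-step estimator succeeds at $B^\natural$ if, for some $\tau\ge\sigma$,*
$$I_\mu(B^\natural/\tau)\ge(2+\varepsilon)\log n\quad\text{and}\quad n\gg(p+\log n)\,\frac{\|B^\natural\|_F^2+m\sigma^2}{\tau^2}.$$

The proof adapts the moment arguments of Cullina et al. (2018) and Dai et al. (2019), with an added bound on the error from estimating $B^\natural$. The main problem is then to minimize $I_\mu$ over all orientations of the signal.

## 3 Rademacher Design

In this section $\mu$ is uniform on $\{\pm1\}$, and we write $I=I_\mu$.

### 3.1 A warm-up example: rank one

Let $B$ be a single column of squared norm $\lambda$. If it has one nonzero entry, then $I(B)=\psi_R(\lambda)$. If it has $N$ equal entries, then $I(B)\to\psi_G(\lambda)$ as $N\to\infty$. Here
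$$\psi_R(\lambda)=\log\frac2{1+e^{-\lambda}},\qquad\psi_G(\lambda)=\frac12\log(1+\lambda).$$

The derivative of $\psi_R-\psi_G$ has the sign of $1+2\lambda-e^\lambda$. So the two functions cross at exactly one $s_0>0$, the positive root of
$$(1+s_0)(1+e^{-s_0})^2=4.$$
The left side is $3.994\ldots$ at $2.3$ and $4.044\ldots$ at $2.4$. Hence $2.3<s_0<2.4$, which is all the proofs need.

Set $\psi=\min\{\psi_G,\psi_R\}$. This function is increasing and concave, with supremum $\log2$. It equals $\psi_G$ on $[0,s_0]$ and $\psi_R$ on $[s_0,\infty)$.

### 3.2 The general case

Our main result is that direct sums of these two examples are extremal.

**Theorem 2.** *Every real matrix $B$ with spectrum $\lambda_1,\dots,\lambda_k$ satisfies*
$$I(B)\ \ge\ \sum_{j=1}^k\psi(\lambda_j).\tag{2}$$
*Conversely, let $k\le\min(p,m)$ and $\lambda_1,\dots,\lambda_k>0$. Some $B\in\mathbb R^{p\times m}$ with this spectrum satisfies*
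$$I(B)\le\Big(1+\frac2{\lfloor p/k\rfloor}\Big)\sum_{j=1}^k\psi(\lambda_j).\tag{3}$$

Combining this with Theorem 1, with $\tau=\sigma$, gives the threshold.

**Theorem 3.** *Fix $\varepsilon>0$, and prescribe the spectrum $\lambda_1,\dots,\lambda_k$ of $B^\natural/\sigma$.*

*(a) If $\sum_j\psi(\lambda_j)\le(2-\varepsilon)\log n$ and $k\ll p$, recovery is impossible at some such $B^\natural$.*

*(b) If $\sum_j\psi(\lambda_j)\ge(2+\varepsilon)\log n$ and $n\gg(p+\log n)\,m(1+\mathrm{snr})$, the one-step estimator succeeds at every such $B^\natural$.*

When only the stable rank is prescribed, the snr may be arbitrarily large.

**Corollary 4.** *Fix $\varepsilon>0$.*

*(a) Let $r\le m$ be an integer with $r\ll p$. If $r\psi(s)\le(2-\varepsilon)\log n$, recovery is impossible at some $B^\natural$ with these values of $r$ and $s$.*

*(b) The one-step estimator succeeds at every $B^\natural$ with $r\psi(s)\ge(2+\varepsilon)\log n$, provided $n\gg p(1+1/\mathrm{snr})\log n$.*

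### 3.3 Results discussion

**Comparison with the Gaussian design.** If $s\le s_0$, inequality (2) says that random signs are at least as informative as Gaussian covariates for *every* signal. This fails for each $s>s_0$. The extremal direction jumps at $s_0$ from fully spread to fully concentrated.

**Statistical optimality.** The one-step estimator is minimax optimal including the constant, so the logarithmic loss in the medium regime disappears. At constant snr it needs only $n\gg p\log n$, compared with order $p\log^5n$ in the earlier analysis. The condition $r\gg\log n$ can be weakened to $r\ge(2+\varepsilon)\log_2n$. No estimator can lower the constant $2$.

**Remark 1.** For a standardized Bernoulli$(\kappa)$ design with $\kappa(1-\kappa)\le1/6$, there is no jump. Coordinate-aligned signals minimize $I_\mu$ for every spectrum (Appendix B.4).

### 3.4 Proof outline

**Stage I. Removing weak directions.** We attach a long block of new coordinates to each eigenvector with $\lambda_j<s_0$. This raises its eigenvalue to $s_0$ and, in the limit, changes both sides of (2) equally.

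**Stage II. Decoupling by spectral layers.** By Fourier transform, $e^{-I(B)}$ is a Gaussian average of a product of squared cosines. We split the Gaussian vector into independent layers whose covariances are multiples of spectral projections. The Brascamp–Lieb inequality is then applied to each layer.

**Stage III. One-dimensional estimates.** The logarithmic derivative of each factor evolves by Burgers' equation, with viscosity equal to a diagonal entry of the projection. An explicit subsolution controls every viscosity in $(0,1]$. The first layer also needs a sharp integral inequality at $s_0$.

### 3.5 Discussion of related work

Zhang and Li (2023a) use the small-ball bound of Latała et al. (2007), whose exponent is an unspecified multiple of the stable rank. As all $\lambda_j\to\infty$, inequality (2) becomes $\mathbb P(B^\top x=B^\top x')\le2^{-k}$, which follows from Odlyzko (1988).

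The combination of Fourier transform, Brascamp–Lieb and a one-dimensional integral inequality is due to Ball (1989). Livshyts et al. (2016) use it for marginals of product densities. Those results concern projections, which have a single spectral layer.

A switch between Gaussian and sparse extremizers also occurs in Haagerup's (1981) Khintchine inequality. Our treatment of large exponents is in the spirit of Nazarov and Podkorytov (2000). The layer recursion has the Cole–Hopf form familiar from the Parisi formula. To our knowledge, inequality (2) is new, even for projections.

## 4 General Sub-Gaussian Designs

For independent scalars $x,x'\sim\mu$, let $\psi_\mu(s)=-\log\mathbb Ee^{-s(x-x')^2/4}$. The *correlation dimension* of $\mu$ is
$$D=\lim_{\delta\downarrow0}\frac{\log\mathbb P(|x-x'|\le\delta)}{\log\delta}\in[0,1],$$
when the limit exists. It is $1$ for a bounded density, $\log2/\log3$ for the Cantor distribution, and $0$ if $\mu$ has an atom.

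**Theorem 5.** *For every $\mu$ and every $B\neq0$,*
$$I_\mu(B)\ge\mathrm{srank}(B)\big(\psi_\mu(\|B\|_{\rm op}^2)-\log6\big).\tag{4}$$
*Now suppose that $D$ exists and $r\ll\log n$, and fix $\varepsilon,\gamma\in(0,1)$.*

*(a) Let $r\le\min(p,m)$ be an integer and $s\le n^{K/r}$, where $K>0$ is fixed and $KD<4$. Then recovery is impossible at some $B^\natural$ with these values of $r$ and $s$.*

*(b) Let $D>0$, $p\le n^{1-\gamma}$, $r\ge5/(D\gamma)$ and $\mathrm{snr}\ge1$. The one-step estimator succeeds whenever $s\ge n^{(4+\varepsilon)/(Dr)}$.*

So, at a large constant stable rank, a polynomial snr suffices exactly when $D>0$. The Rademacher design fails there because it has atoms.

Inequality (4) is close to the small-ball bounds of Rudelson and Vershynin (2015). We include a short proof based on the sumset idea of Halász (1977).

## 5 Concluding Remarks

For random signs, the exact worst-case counterpart of the Gaussian log-determinant is $\sum_j\psi(\lambda_j)$, and the one-step estimator attains the resulting threshold. For other designs we have determined the hard-regime exponent. We have not determined their exact thresholds at stable rank of order $\log n$, apart from the case in Remark 1. Nor do we claim that our conditions on $n$ are necessary.

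## A Appendix for Section 2

### A.1 Notations

Write $Z(B)=e^{-I_\mu(B)}$. The rows of (1) are $y_i=z_{\pi(i)}+w_i$, where $z_j=B^{\natural\top}x_j$ and $\pi$ is the true permutation. Put $\bar w_j=w_{\pi^{-1}(j)}$.

For independent rows $x_1,\dots,x_k$, with $k\ge2$ and $x_{k+1}=x_1$,
$$\mathbb E\exp\Big(-\tfrac18\sum_{j=1}^k\|B^\top(x_j-x_{j+1})\|^2\Big)\le Z(B)^{k/2}.\tag{5}$$
Indeed, the left side is $\operatorname{tr}A^k$, where $A$ is the self-adjoint Hilbert–Schmidt operator on $L^2(\mu^{\otimes p})$ with kernel $e^{-\|B^\top(x-x')\|^2/8}$. Moreover $\operatorname{tr}A^2=Z(B)$.

### A.2 Proof of Theorem 1

**Part (a).** Rescale so that $\sigma=1$, and let $Z=Z(B^\natural)\ge n^{-2+\varepsilon}$. Exchanging the partners of $x_i$ and $x_j$ changes the log-likelihood by
$$\Lambda_{ij}=-\|z_i-z_j\|^2-\langle\bar w_i-\bar w_j,z_i-z_j\rangle.$$
Let $J$ count the pairs $i<j\le c_0n$ with $\Lambda_{ij}\ge0$.

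Use $\mathbb P(g\ge t)\gtrsim e^{-t^2/2}/(1+t)$ with $t=\|z_1-z_2\|/\sqrt2$, on the event $\|z_1-z_2\|^2\le12\log n$. This gives
$$\mathbb P(\Lambda_{12}\ge0)\gtrsim\frac{Z-n^{-3}}{\sqrt{\log n}},\qquad\text{so}\qquad\mathbb EJ\gtrsim\frac{n^2Z}{\sqrt{\log n}}\to\infty.$$
Integrating out the noise and using (5),
$$\mathbb P(\Lambda_{12}\ge0,\Lambda_{13}\ge0)\le\mathbb Ee^{(\Lambda_{12}+\Lambda_{13})/2}=\mathbb Ee^{-(\|z_1-z_2\|^2+\|z_2-z_3\|^2+\|z_3-z_1\|^2)/8}\le Z^{3/2}.$$
Disjoint pairs are independent, so $\operatorname{Var}J\le\mathbb EJ+n^3Z^{3/2}=o((\mathbb EJ)^2)$. Hence $J\ge\mathbb EJ/2$ with probability $1-o(1)$.

On that event the true permutation has posterior probability at most $2/\mathbb EJ$. For any estimator, the probability of being correct with an output of such small posterior probability is at most $2/\mathbb EJ=o(1)$.

**Part (b).** Rescale so that $\tau=1\ge\sigma$. Let $\widehat B=X^\top Y/(n-h)$ and $e_j=(\widehat B-B^\natural)^\top x_j$. The estimator maximizes $\sum_i\langle y_i,z_{\pi'(i)}+e_{\pi'(i)}\rangle$ over $\pi'$.

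Write $\pi'=\rho\circ\pi$. The advantage of $\pi$ over $\pi'$ is additive over the cycles of $\rho$, so it suffices to treat one cycle, of length $k\ge2$. With $Q=\sum_j\|z_j-z_{\rho(j)}\|^2$, the advantage equals
$$\tfrac12Q+\sum_j\langle\bar w_j,z_j-z_{\rho(j)}\rangle+\sum_j\langle z_{\rho(j)}-z_j,e_{\rho(j)}\rangle+\sum_j\langle\bar w_j,e_j-e_{\rho(j)}\rangle.$$
Fix a small $\eta>0$. The third term is at least $-\eta Q/2-k\max_j\|e_j\|^2/(2\eta)$. By Lemma 1, with probability $1-o(1)$ the advantage is at least $S_\rho-o(k\log n)$, uniformly over cycles, where
$$S_\rho=\tfrac{1-\eta}2Q+\sum_j\langle\bar w_j,z_j-z_{\rho(j)}\rangle.$$

Apply Chernoff's bound with parameter $(1-\eta)/2$, then (5), then Jensen's inequality:
$$\mathbb P(S_\rho\le\eta k\log n)\le n^{\eta k/2}\,\mathbb Ee^{-(1-\eta)^2Q/8}\le n^{\eta k/2}Z(B^\natural)^{(1-\eta)^2k/2}.$$
There are at most $n^k$ cycles of length $k$. Choose $\eta$ so that $1+\eta/2<(1-\eta)^2(1+\varepsilon/2)$. The sum over all cycles is then $o(1)$. ∎

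### A.3 Supporting lemma

**Lemma 1.** *Under the assumptions of Theorem 1(b) with $\tau=1$, with probability $1-o(1)$,*
$$\max_j\|e_j\|^2+\max_{i,j}|\langle w_i,e_j\rangle|=o(\log n).$$

*Proof.* Put $V=\|B^\natural\|_F^2+m\sigma^2$, $\bar p=p+\log n$ and $\Delta=\bar pV/n=o(1)$. Jensen's inequality gives $V\ge2I_\mu(B^\natural)\ge1$, so $\bar p\ll n$.

The variables $\|y_k\|^2$, $\|z_k\|^2$ and $\|w_k\|^2$ have sub-exponential norm $O(V)$, by the triangle inequality over coordinates. With probability $1-o(1)$ they are therefore all $O(V\log n)$, and also $\max_k\|x_k\|^2\lesssim\bar p$.

We have
$$(n-h)e_j=\sum_k\zeta_k,\qquad\zeta_k=\langle x_k,x_j\rangle y_k-\mathbf 1\{\pi(k)=k\}z_j.$$
The terms with $k\in\{j,\pi^{-1}(j)\}$ have norm $O(\bar p\sqrt{V\log n})$. Given $x_j$, every other term is centered, and its length has sub-exponential norm $O(\sqrt V\|x_j\|)$.

As in Pananjady et al. (2018), color the indices with three colors so that $k$ and $\pi(k)$ differ in color whenever $\pi(k)\ne k$. The remaining terms of one color are then conditionally independent. Fact 3 bounds each of the three sums by $O(\|x_j\|\sqrt{Vn\log n})$, with probability $1-O(n^{-2})$. Thus $\max_j\|e_j\|^2\lesssim\Delta\log n$.

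Next write $e_j=e_j^{(i)}+w_i\langle x_i,x_j\rangle/(n-h)$. The vector $e_j^{(i)}$ is independent of $w_i$, and it also satisfies $\|e_j^{(i)}\|^2\lesssim\Delta\log n$. By Gaussian tails, with probability $1-o(1)$, for all $i,j$,
$$|\langle w_i,e_j\rangle|\lesssim\sqrt{\log n}\,\|e_j^{(i)}\|+\|w_i\|^2\bar p/n\lesssim(\sqrt\Delta+\Delta)\log n.\qquad∎$$

## B Appendix for Section 3

### B.1 Notations

Let $M=BB^\top$ and $\omega=(x-x')/2$, so that $Z(B)=\mathbb Ee^{-\omega^\top M\omega}$. For $\alpha\ge1$ put
$$\varphi_\alpha(\theta)=\frac{\alpha+\cos\theta}{\alpha+1}.$$
This function is nondecreasing in $\alpha$. Each $\omega_i$ has variance $1/2$ and characteristic function $\varphi_1$. Hence
$$Z(B)=\mathbb E\prod_i\varphi_1(\xi_i),\qquad\xi\sim\mathcal N(0,2M).\tag{6}$$

For bounded $f\ge0$ and $c\in(0,1]$, define
$$T_{c,t}f(\theta)=\Big(\mathbb E\,f(\theta+\sqrt{2ct}\,g)^{1/c}\Big)^c,\qquad T_{0,t}f=f.$$
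If $0\preceq P\preceq I$ and $\xi\sim\mathcal N(0,2tP)$, Fact 1 with $q_i=1/P_{ii}$ gives
$$\mathbb E\prod_if(\theta_i+\xi_i)\le\prod_iT_{P_{ii},t}f(\theta_i).\tag{7}$$
Coordinates with $P_{ii}=0$ are deterministic and factor out.

### B.2 Proof of Theorem 2

**Stage I: reduction to $\lambda_j\ge s_0$.** Write $M=\sum_j\lambda_ju_ju_j^\top$ with orthonormal $u_j$. For each $j$ with $\lambda_j<s_0$, choose $a_j,b_j\ge0$ such that
$$a_j^2+b_j^2=1,\qquad1+s_0b_j^2=\frac{1+s_0}{1+\lambda_j}.$$
Add a separate block $L_j$ of $N$ new coordinates. Replace $u_j$ by $a_ju_j+b_jN^{-1/2}\mathbf 1_{L_j}$, and $\lambda_j$ by $s_0$. The new vectors remain orthonormal.

As $N\to\infty$, the normalized block sums of $\omega$ converge in law to independent copies of $g/\sqrt2$. For real $z$,
$$\mathbb Ee^{-s_0(a_jz+b_jg/\sqrt2)^2}=\frac{e^{-s_0a_j^2z^2/(1+s_0b_j^2)}}{\sqrt{1+s_0b_j^2}}=e^{-(\psi(s_0)-\psi(\lambda_j))}\,e^{-\lambda_jz^2}.$$
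In the limit, both sides of (2) therefore increase by $\sum_{\lambda_j<s_0}(\psi(s_0)-\psi(\lambda_j))$. So it suffices to prove (2), in all dimensions, when every $\lambda_j\ge s_0$.

**Stage II: spectral layers.** Let $t_0=0$, and let $s_0=t_1<\dots<t_K$ list the distinct values among $s_0,\lambda_1,\dots,\lambda_k$. Let $P_l$ project onto the eigenvectors with eigenvalue at least $t_l$. Then $M=\sum_l(t_l-t_{l-1})P_l$. In (6) we may therefore take $\xi=\sum_l\xi^{(l)}$, with independent $\xi^{(l)}\sim\mathcal N(0,2(t_l-t_{l-1})P_l)$.

We claim that, for every $c\in[0,1]$ and every $l$,
$$T_{c,\,t_l-t_{l-1}}\varphi_{\exp(t_{l-1})}\le e^{-c(\psi(t_l)-\psi(t_{l-1}))}\varphi_{\exp(t_l)}.\tag{8}$$
Given (8), inequality (7) yields, for every vector $\theta$,
$$\mathbb E\prod_i\varphi_{\exp(t_{l-1})}(\theta_i+\xi_i^{(l)})\le e^{-(\psi(t_l)-\psi(t_{l-1}))\operatorname{tr}P_l}\prod_i\varphi_{\exp(t_l)}(\theta_i).$$
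Integrate out $\xi^{(1)},\dots,\xi^{(K)}$ in this order. Since $\varphi_\alpha(0)=1$, we obtain
$$I(B)\ge\sum_l(\psi(t_l)-\psi(t_{l-1}))\operatorname{tr}P_l=\sum_j\psi(\lambda_j).$$

**Stage III: proof of (8).** The case $c=0$ follows from monotonicity in $\alpha$. Let $c>0$, and let $\alpha(t)$ be as in Lemma 2 below.

If $\alpha_0\ge2$, then $\alpha'\le\alpha$, so $\alpha(t)\le\alpha_0e^t$. Lemma 2 then gives
$$T_{c,t}\varphi_{\alpha_0}\le\Big(\frac{\alpha_0+e^{-t}}{\alpha_0+1}\Big)^c\varphi_{\alpha_0e^t}\qquad(\alpha_0\ge2).\tag{9}$$
For $l\ge2$, take $\alpha_0=e^{t_{l-1}}$ and $t=t_l-t_{l-1}$. This is (8), because $\psi=\psi_R$ on $[s_0,\infty)$.

For $l=1$, take $\alpha_0=1$. The difference $\delta(t)=e^t-\alpha(t)$ solves $\delta'=c\delta+(1-c)(e^t-2)$ with $\delta(0)=0$. Hence
$$\delta(s_0)=(1-c)e^{cs_0}\int_0^{s_0}e^{(1-c)t}(1-2e^{-t})\,dt.$$
Since $(e^{(1-c)t}-2^{1-c})(1-2e^{-t})\ge0$, the integral is at least $2^{1-c}(s_0-2+2e^{-s_0})>0$. Thus $\alpha(s_0)\le e^{s_0}$. Lemmas 2 and 3 now give
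$$T_{c,s_0}\varphi_1\le T_{c,s_0}\varphi_1(0)\cdot\varphi_{\exp(s_0)}=F(1/c)^c\,\varphi_{\exp(s_0)}\le e^{-c\psi(s_0)}\varphi_{\exp(s_0)}.$$
This proves (8), and hence (2).

**Stage IV: the extremal signal.** Let $N=\lfloor p/k\rfloor$. Take $B$ with $k$ nonzero columns $\sqrt{\lambda_j}\,u_j$ of disjoint supports. If $\lambda_j\ge s_0$, let $u_j$ be a coordinate vector. Otherwise let $u_j$ have $N$ entries equal to $N^{-1/2}$.

Then $I(B)$ is a sum over columns, and a column of the first kind contributes exactly $\psi(\lambda_j)$. For a column of the second kind, put $t=\lambda_jg^2/2$ and $\nu=\lambda_j/(1+\lambda_j)<0.71$. The bounds $\varphi_1(\theta)\ge1-\theta^2/4$ and $(1-t/N)_+^N\ge e^{-t}(1-t^2/N)$ give
$$\mathbb E\,\varphi_1\big(\sqrt{2\lambda_j/N}\,g\big)^N\ge\mathbb E\,e^{-t}(1-t^2/N)=(1+\lambda_j)^{-1/2}\Big(1-\frac{3\nu^2}{4N}\Big).$$
Using $-\log(1-x)\le x/(1-x)$, we get
$$-\log\Big(1-\frac{3\nu^2}{4N}\Big)\le\frac\nu N\le\frac{\log(1+\lambda_j)}N=\frac{2\psi(\lambda_j)}N.$$
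Summing over columns proves (3). ∎

### B.3 Supporting lemmas

**Lemma 2.** *Let $c\in(0,1]$ and $\alpha_0\ge1$. Let $\alpha(t)$ solve $\alpha'=2+c(\alpha-2)$ with $\alpha(0)=\alpha_0$. Then, for all $t\ge0$ and all $\theta$,*
$$T_{c,t}\varphi_{\alpha_0}(\theta)\le T_{c,t}\varphi_{\alpha_0}(0)\,\varphi_{\alpha(t)}(\theta),\qquad T_{c,t}\varphi_{\alpha_0}(0)\le\exp\Big(-c\int_0^t\frac{du}{1+\alpha(u)}\Big).$$

*Proof.* By continuity we may assume $\alpha_0>1$. Note that $\alpha$ is increasing.

Let $U(t,\theta)=\log T_{c,t}\varphi_{\alpha_0}(\theta)$. This function is smooth, and it is even and $2\pi$-periodic in $\theta$. Since $e^{U/c}$ solves the heat equation with diffusivity $c$, we have $U_t=cU_{\theta\theta}+U_\theta^2$. So $v=-U_\theta$ satisfies
$$v_t+2vv_\theta-cv_{\theta\theta}=0,\qquad v(t,0)=v(t,\pi)=0.$$

The function $\underline v=\sin\theta/(\alpha(t)+\cos\theta)$ has the same initial and boundary values. Its derivatives are
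$$\underline v_t=-\frac{\alpha'\sin\theta}{(\alpha+\cos\theta)^2},\qquad\underline v_\theta=\frac{\alpha\cos\theta+1}{(\alpha+\cos\theta)^2},\qquad\underline v_{\theta\theta}=\frac{(2-\alpha^2+\alpha\cos\theta)\sin\theta}{(\alpha+\cos\theta)^3}.$$
Substituting the equation for $\alpha'$, we find on $[0,\pi]$ that
$$\underline v_t+2\underline v\,\underline v_\theta-c\underline v_{\theta\theta}=-\frac{2(1-c)(\alpha-1)(1-\cos\theta)\sin\theta}{(\alpha+\cos\theta)^3}\le0.$$
Hence $d=v-\underline v$ satisfies $d_t-cd_{\theta\theta}+2vd_\theta+2\underline v_\theta d\ge0$. Fact 2 gives $d\ge0$ on $[0,\pi]$.

Integrating in $\theta$ proves the first claim on $[0,\pi]$, and symmetry extends it to all $\theta$. Since $d(t,0)=0$, we also have $v_\theta(t,0)\ge\underline v_\theta(t,0)=1/(1+\alpha(t))$. The second claim follows from $U_t(t,0)=-cv_\theta(t,0)$ and $U(0,0)=0$. ∎

**Lemma 3.** *For every real $q\ge1$,*
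$$F(q):=\mathbb E\,\varphi_1\big(\sqrt{2s_0/q}\,g\big)^q\ \le\ \frac{1+e^{-s_0}}2=\frac1{\sqrt{1+s_0}}.$$

*Proof.* We use the classical Fourier series
$$\varphi_1(\theta)^q=a(q)\Big(1+2\sum_{k\ge1}\beta_k\cos k\theta\Big),\qquad a(q)=\frac{\Gamma(q+\frac12)}{\sqrt\pi\,\Gamma(q+1)},\qquad\beta_k=\prod_{j=1}^k\frac{q+1-j}{q+j}.$$
It gives $F(q)=a(q)\big(1+2\sum_k\beta_ke^{-k^2s_0/q}\big)$.

**Case $1\le q\le2$.** The terms with $k\ge3$ alternate in sign, decrease in size, and begin with a nonpositive term. We may drop them.

The term with $k=1$ is $b(q)=\frac{2q}{q+1}e^{-s_0/q}$, and $b(1)=e^{-s_0}$. Use $q+1\ge2\sqrt q$, and then maximize each summand over $q>0$:
$$b'(q)\le e^{-s_0/q}\Big(\frac1{2q}+\frac{s_0}{q^{3/2}}\Big)\le\frac1{2es_0}+\Big(\frac3{2e}\Big)^{3/2}\frac1{\sqrt{s_0}}<0.080+0.271.$$
The term with $k=2$ is
$$\frac{2q(q-1)}{(q+1)(q+2)}e^{-4s_0/q}\le0.35\,e^{-4.6}(q-1)\le0.004(q-1).$$
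Since $(1+e^{-s_0})/3>0.36$, it follows that
$$F(q)\le a(q)\big(1+e^{-s_0}+0.355(q-1)\big)\le\frac{(q+2)a(q)}3\,(1+e^{-s_0}).$$

It remains to show $(q+2)a(q)\le3/2$. Equality holds at $q=1$ and $q=2$, so log-convexity of $(q+2)a(q)$ is enough. By convexity of $x^{-2}$ and telescoping,
$$(\log a)''(q)=\sum_{k\ge0}\Big[\frac1{(q+k+\frac12)^2}-\frac1{(q+k+1)^2}\Big]\ge\frac1{2(q+\frac12)^2}\ge\frac1{(q+2)^2}$$
on $[1,2]$, as required.

**Case $q\ge2$.** Put $f(x)=e^{-x^2/s_0}\cos^2x$ and $G(x)=e^{-x^2/s_0-x^2}$. Then
$$F(q)\sqrt{1+s_0}=\int f^q\Big/\int G^q.$$
If $k\pi$ is a multiple of $\pi$ nearest to $x$, then $\cos^2x\le e^{-(x-k\pi)^2}$. Also $(x-k\pi)^2+x^2/s_0\ge k^2\pi^2/(1+s_0)$. Therefore $f\le\max\{G,\ell\}$, where $\ell=e^{-\pi^2/(1+s_0)}$.

On $E=\{G\ge\ell\}$ we have $G^q-f^q\ge\ell^{q-2}(G^2-f^2)$. Off $E$ we have $f^q\le\ell^{q-2}f^2$. Thus
$$\int G^q-\int f^q\ge\ell^{q-2}\Big(\int_EG^2-\int f^2\Big).$$
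The right side is positive, because
$$\frac{\int_EG^2}{\int G^2}=\mathbb P\Big(|g|\le\frac{2\pi}{\sqrt{1+s_0}}\Big)>\mathbb P(|g|\le3)>0.99,$$
whereas
$$\frac{\int f^2}{\int G^2}=\Big(\frac38+\frac{e^{-s_0/2}}2+\frac{e^{-2s_0}}8\Big)\sqrt{1+s_0}<0.535\cdot1.844<0.99.\qquad∎$$

### B.4 Proofs of Corollary 4 and Remark 1

**Corollary 4.** Part (a) is Theorem 3(a) with $r$ eigenvalues equal to $s$.

For part (b), choose $s'\le s$ with $r\psi(s')=(2+\varepsilon/2)\log n$, and set $\tau^2=\|B^\natural\|_{\rm op}^2/s'\ge\sigma^2$. By concavity, $\psi(\lambda)\ge\lambda\psi(s')/s'$ for $\lambda\le s'$. So (2) gives $I(B^\natural/\tau)\ge r\psi(s')$.

Moreover $\psi(s')\le\frac{2+\varepsilon/2}{2+\varepsilon}\log2$. Thus $s'$ is bounded, and $s'\lesssim\psi(s')$. Hence
$$(\|B^\natural\|_F^2+m\sigma^2)/\tau^2=rs'(1+1/\mathrm{snr})\lesssim(1+1/\mathrm{snr})\log n.$$
Since $p\ge r\ge\log n$, Theorem 1(b) applies. ∎

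**Remark 1.** The difference of two independent Bernoulli$(\kappa)$ variables has characteristic function $\varphi_\alpha$, where $1+\alpha=1/(2\kappa(1-\kappa))\ge3$. Absorb the standardization into $M$.

Now run Stage II over the distinct positive eigenvalues of $M$, starting from $\varphi_\alpha$ and using (9) in every layer. The factors telescope to
$$Z(B)\le\prod_j\frac{\alpha+e^{-\lambda_j(M)}}{\alpha+1}.$$
Equality holds when $M$ is diagonal. ∎

## C Appendix for Section 4

**Proof of (4).** Here write $s=\|B\|_{\rm op}^2$. Let $\varphi\ge0$ be the characteristic function of the scalar $\omega=(x-x')/2$, and put
$$f(\theta)=\varphi(\theta)e^{-\theta^2/(4s)},\qquad F_\mu(q)=\sqrt{\frac q{4\pi s}}\int f^q.$$
Apply (6) and (7) with $\varphi$ in place of $\varphi_1$ and with $P=BB^\top/s$. This gives
$$Z(B)\le\prod_{i:P_{ii}>0}F_\mu(1/P_{ii})^{P_{ii}}.$$
Since $\operatorname{tr}P=\mathrm{srank}(B)$ and $F_\mu(1)=e^{-\psi_\mu(s)}$, it suffices to show $\sqrt q\int f^q\le6\int f$ for $q\ge1$.

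Let $R(\theta)=\big(1-\varphi(\theta)+\theta^2/(4s)\big)^{1/2}$, so that $1-R^2\le f\le e^{-R^2}$. The identity $1-\varphi(\theta)=2\mathbb E\sin^2(\theta\omega/2)$ and Minkowski's inequality show that $R$ is subadditive. Hence the $k$-fold sumset of the compact set $A_u=\{R\le u\}$ lies in $A_{ku}$. The one-dimensional Brunn–Minkowski inequality gives $k|A_u|\le|A_{ku}|$.

Taking $k=\lfloor1/(2u)\rfloor$ for $u\le1/2$, we obtain $|A_u\cap A_{1/2}|\le4u|A_{1/2}|$. This bound is trivial for $u>1/2$. Also $|A_{1/2}|\le\frac43\int f$. Therefore
$$\int_{A_{1/2}}f^q\le\int_0^\infty2que^{-qu^2}|A_u\cap A_{1/2}|\,du\le\frac83\sqrt{\frac\pi q}\int f.$$
Outside $A_{1/2}$ we have $f^q\le e^{-(q-1)/4}f$. Finally, $\frac83\sqrt\pi+\sqrt q\,e^{-(q-1)/4}<4.73+1.11<6$. ∎

**Proof of (a) and (b).** For $s>1$,
$$e^{-1/4}\,\mathbb P\big(|x-x'|\le s^{-1/2}\big)\le e^{-\psi_\mu(s)}\le\mathbb P\big(|x-x'|\le2\sqrt{(\log s)/s}\big)+\frac1s.$$
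Thus $\psi_\mu(s)=(D/2+o(1))\log s$ as $s\to\infty$. Note that $n^{1/r}\to\infty$.

For (a), let $B^\natural/\sigma$ have $r$ nonzero columns, equal to $\sqrt s$ times distinct coordinate vectors. Then
$$I_\mu(B^\natural/\sigma)=r\psi_\mu(s)\le r\psi_\mu(n^{K/r})=(KD/2+o(1))\log n,$$
and Theorem 1(a) applies.

For (b), choose $\tau\ge\sigma$ with $\|B^\natural\|_{\rm op}^2/\tau^2=n^{(4+\varepsilon)/(Dr)}$. By (4), $I_\mu(B^\natural/\tau)\ge(2+\varepsilon/2-o(1))\log n$. Also
$$(p+\log n)\frac{\|B^\natural\|_F^2+m\sigma^2}{\tau^2}\lesssim n^{1-\gamma}\,r\,n^{\gamma(4+\varepsilon)/5}\ll n.$$
So Theorem 1(b) applies. ∎

## D Useful Facts

**Fact 1** (Gaussian Brascamp–Lieb inequality; Chen et al., 2015, Theorem 1). Let $\xi\sim\mathcal N(0,\Sigma)$, where $\Sigma_{ii}>0$ and $\Sigma\preceq\operatorname{diag}(q_i\Sigma_{ii})$. For measurable $f_i\ge0$,
$$\mathbb E\prod_if_i(\xi_i)\le\prod_i\big(\mathbb Ef_i(\xi_i)^{q_i}\big)^{1/q_i}.$$

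**Fact 2** (Parabolic maximum principle). Let $d$ be smooth on $[0,T]\times[0,\pi]$ and satisfy $d_t-cd_{\theta\theta}+b_1d_\theta+b_0d\ge0$, with $c>0$ and bounded $b_0,b_1$. If $d\ge0$ at $t=0$ and at $\theta\in\{0,\pi\}$, then $d\ge0$ everywhere.

**Fact 3** (Vector Bernstein inequality; Pinelis and Sakhanenko, 1986). Let $\zeta_1,\dots,\zeta_n$ be independent centered vectors in a Euclidean space, with $\mathbb E\|\zeta_k\|^l\le l!\,L^l/2$ for all integers $l\ge2$. Then
$$\mathbb P\Big(\Big\|\sum_k\zeta_k\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2(nL^2+Lt)}\Big).$$
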